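# The Cost of Boundary Perturbation in Gamma Kernel Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chaubey, Laïb and Sen make their gamma kernel regression estimator consistent at the origin by evaluating it at $x+\epsilon$ instead of $x$. We determine what this costs in mean integrated squared error when the design has a bounded density on $(0,1]^p$ that need not be bounded below. For independent data, Lipschitz regression functions and bounded conditional variance, we find the exact order of the maximal risk. Under the condition $n(v\epsilon)^p\ge1$ implied by their boundary theorem, $v$ being the bandwidth, the best rate is $n^{-1/(2p)}(\log n)^{-1/4}$, whereas the minimax rate is $n^{-2/(p+2)}$. For polynomially small $v$, $\epsilon/v$ and $(nv^p)^{-1}$, we also give a necessary and sufficient condition for consistency under a moment of any given order above two. With one regressor, $v\asymp n^{-1/5}$ and $\epsilon\asymp v^2$, exactly eight moments are needed. This threshold persists for a class of stationary processes that need not be mixing. Shifting the data together with $x$ restores the minimax rate.

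**Key words and phrases:** boundary perturbation; gamma kernel; lower bound; martingale difference; moment condition; regression function.

**AMS subject classifications:** Primary 62G08, secondary 62G20, 62M10.

## 1 Introduction

The ordinary kernel regression estimator asks very little of the design. With a window kernel it is mean square consistent whenever the response has two moments (Devroye and Wagner [7], Spiegelman and Sacks [11], following Stone [12]). For Lipschitz regression functions and bounded conditional variance, it attains the minimax rate $n^{-2/(p+2)}$ under every compactly supported design (see Györfi *et al.* [8], Theorems 3.2 and 5.2).

For non-negative regressors, Chaubey, Laïb and Sen [3] use a gamma kernel with mean $x$ and standard deviation $vx$. Unlike the kernel of Chen [5], it collapses at the origin, where the estimator reduces to a single response. Following Chaubey, Sen and Sen [4], they repair this by replacing $x$ with $x+\epsilon$. They then prove uniform consistency and asymptotic normality for stationary ergodic data, at points where the design density is positive. In their expansions, a perturbation of order $v^2$ leaves the interior rate unchanged.

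The closest lower bounds that we know concern density estimation. Bertin and Klutchnikoff [2], Bertin *et al.* [1] and Ouimet [10] show that beta, Dirichlet and gamma kernels miss the minimax rate for losses of high order or for very smooth targets. Regression is mentioned in [10] as an open direction. These papers do not treat the perturbation of [3], and they find no loss for squared error and smoothness at most two.

In this paper we ask how far the results of [3] extend to general bounded design densities. The perturbation turns out to be the obstacle. At a distance $x\ll\epsilon/v$ from the boundary, it moves the kernel by many times its own width. It can therefore move it from a well populated region onto an isolated observation, which then determines the estimate throughout that region. We find the exact size of this effect, logarithms included.

Our upper bounds build on Stone's idea of bounding the total weight received by one observation, and on a covering argument of the type used by Devroye and Krzyżak [6]. Observations that receive too much weight also underlie the counterexamples of Györfi *et al.* [9] for nearest neighbours in metric spaces.

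Section 2 describes the estimator and the assumptions. Section 3 gives the maximal risk and the moment criterion. Section 4 treats a modified perturbation. All proofs are in the Appendix.

## 2 The perturbed estimator

Let $(X_i,Y_i)$ be a strictly stationary sequence in $(0,1]^p\times\mathbb R$. Our $Y_i$ is the transformed response $\phi(Y_i)$ of [3], so it may be negative. Let $\mu$ be the law of $X_1$, $f$ its density, and $m(x)=\mathbb E(Y_1|X_1=x)$. For $0<v<1$, $\alpha=v^{-2}$ and $\epsilon\ge0$, the estimator (4.2) of [3] is

$$\tilde m_n(x)=\sum_{i=1}^nW_i(x)Y_i,\qquad W_i(x)=\frac{Q_{x+\epsilon,v}(X_i)}{\sum_lQ_{x+\epsilon,v}(X_l)},\qquad Q_{y,v}(t)\propto\prod_{j=1}^pt_j^{\alpha-1}e^{-\alpha t_j/y_j}.$$

The same $\epsilon$ is added to each coordinate, and $v=v_n$, $\epsilon=\epsilon_n$ are non-random. We study

$$R_n=\mathbb E\int(\tilde m_n-m)^2\,d\mu .$$

### 2.1 Notations and Assumptions

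We write $|x|$ for the maximum norm of a vector and $|V|$ for the volume of a set. Let $N(V)$ be the number of $X_1,\dots,X_n$ in $V$, and let $\mathcal G_{i-1}$ be generated by $(X_l,Y_l)_{l<i}$ and $X_i$. Put

$$\ell=\log n,\qquad h=v\sqrt{\log n}.$$

Fix $M\ge2$. The class $\mathcal P$ consists of the *iid* sequences with $f\le M$, $|m(x)-m(t)|\le|x-t|$ and $\operatorname{Var}(Y_1|X_1)\le1$.

Let $\mathcal H_0$ be the set of bounded densities on $(0,\infty)^p$ that vanish outside $(0,1]^p$. For $0<\gamma\le1$, $\mathcal H_\gamma$ consists of its members that are $\gamma$-Hölder on $(0,\infty)^p$. For $1<\gamma\le2$, it consists of those with a $(\gamma-1)$-Hölder gradient.

The following assumptions are used only where they are cited. In (B2), $2s$ is the order of the moment assumed for $Y_1$.

**(B0)** For some $\delta>0$ and all large $n$: $\ v\le n^{-\delta}$, $\ nv^p\ge n^{\delta}$ and $\ 0\le\epsilon\le n^{-\delta}v$.

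**(B1)** The pairs $(X_i,Y_i)$ are independent.

**(B2)** (i) $\mathbb E(Y_i|\mathcal G_{i-1})=m(X_i)$ a.s.
(ii) $\operatorname{Var}N(V)\le Cn|V|$ for some $C$, all $n$ and all Borel sets $V\subset(0,1]^p$.
(iii) $n^{2/s}=O(nv^p)$.

### 2.2 Comments on the assumptions

Condition (B0) covers the choice $v\asymp n^{-1/5}$, $\epsilon\asymp v^2$ discussed in Remark 3.5 of [3], and its analogue in dimension $p$,

$$v\asymp n^{-1/(p+4)},\qquad \epsilon\asymp v^2. \tag{2.1}$$

Condition (B2)(i) is (A4)(i) of [3]. Their projective condition (A7) is used through the bound $\sup_t\|H_n(t)\|_2^2=O(n)$, where $H_n(t)=\sum_{i\le n}\{f(t|\mathcal F_{i-1})-f(t)\}$ and $f(\cdot|\mathcal F_{i-1})$ is the conditional density of $X_i$ given the past (their Lemma 6.10). For bounded $f$ this bound implies (B2)(ii), because $N(V)-n\mu(V)$ is the sum of $\int_VH_n$ and a martingale of variance at most $n\mu(V)$. Independent data with bounded $f$ also satisfy (B2)(i) and (ii).

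We do not bound $f$ from below, so our lower bounds do not contradict the theorems of [3]. They are obtained with independent data, and hence apply to every wider class of processes.

## 3 Main Results

### 3.1 Maximal mean integrated squared error

The results of [3] at the origin, Theorems 3.2(iii) and 4.1(iii), require $\epsilon\to0$ and $n(v\epsilon)^p\to\infty$. Such parameters eventually belong to

$$\mathcal T_n=\{(v,\epsilon):\ 0<v<1,\ \ 0<\epsilon\le1/10,\ \ n(v\epsilon)^p\ge1\}.$$

**Theorem 3.1** *For all large $n$, with constants depending only on $p$ and $M$, the following hold.*

*(i) Uniformly over $(v,\epsilon)\in\mathcal T_n$ with $v\le1/\log n$,*

$$\sup_{\mathcal P}R_n\asymp v^2+\min\Big\{1,\ \frac{\epsilon}{v\sqrt{\log n}}\Big\}. \tag{3.1}$$

*(ii) Over the whole of $\mathcal T_n$,*

$$\inf_{(v,\epsilon)\in\mathcal T_n}\ \sup_{\mathcal P}R_n\asymp n^{-1/(2p)}(\log n)^{-1/4}.$$

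**Remark 3.1** In the pointwise expansion of [3], the perturbation contributes a squared bias of order $\epsilon^2$. The second term of (3.1) is much larger, and it is a variance: it already occurs for $m\equiv0$ and standard normal errors. For $p=1$ and the choice (2.1), the maximal risk is of order $n^{-1/5}(\log n)^{-1/2}$.

The least favourable design in Theorem 3.1 is discontinuous and depends on $n$. The effect persists for a fixed smooth design.

**Proposition 3.1** *Assume (B0), let $0\le\gamma\le2$, and suppose that $n\epsilon^{1+\gamma}v^{p-1}\to\infty$. There is a continuous $f\in\mathcal H_\gamma$ such that, for iid data with $Y_1\sim\mathcal N(0,1)$ independent of $X_1$,*

$$R_n\ge\frac{\epsilon^{1+\gamma}}{v\log n}\qquad\text{for infinitely many }n.$$

Under (2.1) this applies to every $\gamma<3/2$. The bound is then polynomially larger than the usual variance $(nv^p)^{-1}$.

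### 3.2 Mean square consistency

We now assume only a moment of the response, with no smoothness of $m$. For $s>1$ define

$$\Lambda_n=n\epsilon^s\times\begin{cases}1,& s<p,\\ (\log n)^{p-1},& s=p,\\ (v\sqrt{\log n})^{\,p-s},& s>p.\end{cases}$$

**Theorem 3.2** *Assume (B0), and let $s>1$ and $0\le\gamma\le2$.*

*(i) If $\epsilon^{\gamma s}\Lambda_n$ is bounded, then $R_n\to0$ whenever $f\in\mathcal H_\gamma$, $\mathbb E|Y_1|^{2s}<\infty$, and (B1) or (B2) holds.*

*(ii) If $\epsilon^{\gamma s}\Lambda_n$ is unbounded, there is an iid sequence with a continuous $f\in\mathcal H_\gamma$, $m\equiv0$ and $\mathbb E|Y_1|^{2s}<\infty$, for which $\limsup R_n=\infty$.*

**Corollary 3.1** *Assume (2.1), and let $q>2$ and $0\le\gamma\le2$. Then $R_n\to0$ for all iid sequences with $f\in\mathcal H_\gamma$ and $\mathbb E|Y_1|^q<\infty$ if and only if*

$$q\ge q^*:=\max\Big\{\frac8{1+2\gamma},\ \frac{p+4}{1+\gamma}\Big\},$$

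*with strict inequality when $q^*=2p$. For $\gamma=0$, the same criterion holds over all stationary sequences satisfying (B2)(i) and (ii).*

**Remark 3.2** For bounded densities, eight moments are thus necessary and sufficient in dimensions one to three. Even densities with a Lipschitz gradient require $(p+4)/3$ moments when $p\ge3$. In contrast, $\epsilon=0$ gives $\Lambda_n=0$. For independent data, every $q>2$ then suffices in every dimension.

## 4 Perturbing the data as well

The loss in Theorem 3.1 comes from moving $x$ while the data stay in place. In the spirit of the shifted transformations of Wand, Marron and Ruppert [13], consider instead

$$\check m_n(x)=\frac{\sum_iY_i\,Q_{x+\epsilon,v}(X_i+\epsilon)}{\sum_iQ_{x+\epsilon,v}(X_i+\epsilon)}.$$

**Proposition 4.1** *Let $v\to0$ and $0<\epsilon\le1$. Uniformly over $\mathcal P$,*

$$\mathbb E\int(\check m_n-m)^2d\mu=O\Big(v^2+\frac{(1+\log(1/\epsilon))^p}{nv^p}\Big).$$

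*For a member of $\mathcal P$ whose density is bounded below near the origin,*

$$\mathbb E(\check m_n(0)-m(0))^2=O\Big((v\epsilon)^2+\frac1{n(v\epsilon)^p}\Big).$$

A fixed $\epsilon$ and $v=n^{-1/(p+2)}$ therefore give the rate $n^{-2/(p+2)}$ both globally and at the origin.

## 5 Appendix: Proofs

Below, $c$ and $C$ are positive constants that do not depend on $n$. We first pass to logarithmic coordinates. With logarithms taken coordinatewise, put

$$d(x,t)=|\log x-\log t|,\qquad \xi(x)=\min_jx_j,\qquad\Psi(y)=\sum_j(e^{y_j}-1-y_j).$$

On $(0,1]^p$ we have $|x-t|\le d(x,t)$. Direct substitution gives $W_i(x)=K(x,X_i)/\sum_lK(x,X_l)$, where

$$K(x,t)=\exp\{-(\alpha-1)\Psi(\log t-z(x))\}\le1,\qquad z(x)=\log\{(1-v^2)(x+\epsilon)\}.$$

We shall use the elementary bounds

$$\Psi(y)\ge\tfrac13\min(|y|^2,|y|),\qquad \Psi(y)\le p|y|^2\ \text{ for }|y|\le1. \tag{5.1}$$

For $v\le1/2$ we also have

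$$\tfrac34v^{-2}\le\alpha-1\le v^{-2},\qquad|z(x)-\log x|\le\max\{\epsilon/\xi(x),v\}. \tag{5.2}$$

A *cell of mesh* $w$ is a product of intervals $(e^{-(k+1)w},e^{-kw}]$, $k\ge0$. The mesh is $v$ unless stated otherwise. A cell $\Gamma$ is *good* if $N(\Gamma)\ge n\mu(\Gamma)/2>0$. Let $\mathcal B$ be the union of the cells of mesh $v$ that are not good. At most $k(a)=(1+v^{-1}\log(1/a))^p$ cells meet $\{\xi\ge a\}$. Finally, set

$$U_\tau=\{x\in(0,1]^p:\ \xi(x)\ge\epsilon/(\tau v)\},\qquad \rho(x)=\max\{\epsilon/\xi(x),h\},\qquad D=16p.$$

**Lemma 5.1** *(i) Let $1\le\tau\le1/(2v)$. If $x\in U_\tau$ lies in a good cell $\Gamma$, then*

$$W_i(x)\le\frac{2e^{5p\tau^2}}{n\mu(\Gamma)}\,e^{-d(x,X_i)/(4v)}. \tag{5.3}$$

*Consequently, for every $i$ and for $r=0,2$,*

$$n\int_{U_\tau\setminus\mathcal B}W_i(x)\,d(x,X_i)^r\,\mu(dx)\le Ce^{5p\tau^2}v^r. \tag{5.4}$$

*(ii) Let $n\ge3$ and $D\rho(x)\le a\le1$. If $d(x,X_i)\ge a$, and $d(x,X_l)\le a/(8p)$ for some $l$, then $W_i(x)\le n^{-2}$.*

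**Proof of Lemma 5.1.** (i) For $t\in\Gamma$ we have $|\log t-z(x)|\le2\tau v\le1$. Hence

$$\sum_lK(x,X_l)\ge\tfrac12n\mu(\Gamma)e^{-4p\tau^2}. \tag{5.5}$$

By (5.1) and (5.2), $(\alpha-1)\Psi(y)\ge(|y|/v-1)/4$. So for all $x\in U_\tau$ and all $t$,

$$K(x,t)\le e^{(\tau+1)/4}e^{-d(x,t)/(4v)}. \tag{5.6}$$

This proves (5.3). In logarithmic coordinates the cells form a cubic grid of side $v$, so that, uniformly in $t$,

$$\sum_\Gamma\sup_{x\in\Gamma}\,\{1+d(x,t)^2/v^2\}\,e^{-d(x,t)/(4v)}\le C. \tag{5.7}$$

Integrating (5.3) cell by cell now gives (5.4).

(ii) Here $|z(x)-\log x|\le a/(16p)$, and (5.1) gives

$$\Psi(\log X_i-z(x))-\Psi(\log X_l-z(x))\ge\tfrac13\big(\tfrac{15}{16}\big)^2a^2-p\big(\tfrac{3a}{16p}\big)^2\ge\tfrac14a^2 .$$

Thus $W_i(x)\le\exp\{-3a^2/(16v^2)\}\le n^{-2}$, because $a\ge16v\sqrt\ell$. □

**Lemma 5.2** *Under (B1), $\mathbb E\mu(\mathcal B\cap\{\xi\ge a\})\le4k(a)/n$. Under (B2)(ii), $\|\mu(\mathcal B)\|_2\le C(nv^p)^{-1/2}$.*

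**Proof of Lemma 5.2.** Under (B1), Chebyshev's inequality shows that a cell of positive mass fails to be good with probability at most $4/(n\mu(\Gamma))$. This gives the first bound. For the second, note that $\mu(\mathcal B)\le2\sum_\Gamma|N(\Gamma)/n-\mu(\Gamma)|$ and $\sum_\Gamma|\Gamma|^{1/2}\le Cv^{-p/2}$. □

The next two lemmas construct the unfavourable designs. Put $\eta=1/(160p)$ and $c_0=1/(320p)$. Let $\epsilon>0$, $n\ge3$, and let $J$ be an integer with

$$1\le J\le c_0/h,\qquad\epsilon J\le1/10.$$

For $1\le j\le J$ and $k=(k_2,\dots,k_p)\in\{0,\dots,j-1\}^{p-1}$, define

$$A_{jk}=[3j\epsilon,(3j+\eta)\epsilon]\times\prod_{l=2}^p\Big[\frac12+\frac{k_l}{4j},\ \frac12+\frac{k_l+\eta}{4j}\Big],\qquad B_{jk}=A_{jk}+\epsilon .$$

These boxes are disjoint, have volume $c_1\epsilon j^{1-p}$ with $c_1=\eta^p4^{1-p}$, and lie in the strip $\{t\in(0,1]^p:\epsilon<t_1<5\epsilon J\}$. We say that $\mu$ *carries a comb of height* $\lambda$ if

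$$\mu(A_{jk})=\lambda|A_{jk}|,\qquad\mu(B_{jk})=1/n,$$

and the rest of the strip has no mass.

**Lemma 5.3** *Suppose that $\mu$ carries a comb of height $\lambda$. Let the data be iid with $Y_i=\sigma(X_i)\zeta_i$, where $\zeta_i\sim\mathcal N(0,1)$ is independent of $X_i$ and $\sigma^2=y_j$ on $B_{jk}$. Then*

$$R_n\ge\frac{c_1}{4e}\,\lambda\epsilon\sum_{j\le J}y_j .$$

**Proof of Lemma 5.3.** The $d$-diameter of $B_{jk}$ is at most $\eta/j$. We claim that all mass outside $B_{jk}$ lies at $d$-distance at least $a=1/(20j)$ from it. A box $B_{jk'}$ with $k'\ne k$ is separated from it by at least $1/(8j)$ in some coordinate. All other mass is separated from it by at least $\epsilon/2$ in the first coordinate, which is at most $5j\epsilon$ on $B_{jk}$. This gives a $d$-distance of at least $\log(1+1/(10j))\ge a$.

Let $x\in A_{jk}$. The weights at $x$ are the unperturbed weights at $x+\epsilon\in B_{jk}$. Since $Dh\le a$ and $\eta/j=a/(8p)$, Lemma 5.1(ii) applies at that point with zero perturbation. If $B_{jk}$ contains exactly one observation, that observation therefore has weight at least $1-1/n\ge1/2$. This event has probability $(1-1/n)^{n-1}\ge1/e$. Hence

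$$\mathbb E\tilde m_n(x)^2=\mathbb E\sum_iW_i(x)^2\sigma^2(X_i)\ge y_j/(4e).$$

Since $m\equiv0$ and $\sum_k|A_{jk}|=c_1\epsilon$, integration proves the lemma. □

**Lemma 5.4** *Let $0\le\gamma\le2$. Suppose that, along an infinite set of sample sizes, $1\le J\le c_0/h$, $\epsilon J\to0$ and $n\epsilon^{1+\gamma}J^{1-p}\to\infty$. If $n_1<n_2<\cdots$ are taken from this set and are successively large enough, there is a continuous $f\in\mathcal H_\gamma$ that carries, for each $n=n_u$, a comb of height $\lambda_u=2^{-u}\epsilon^\gamma$. The strips of these combs are disjoint.*

**Proof of Lemma 5.4.** Take $n_u$ so large that $\epsilon J\le1/10$, that its strip lies to the left of the preceding strips, and that $1/n\le\lambda_uc_1\epsilon J^{1-p}$. Each box of the $u$-th comb then has mass at most $\lambda_u$ times its volume.

Spread this mass by an affine copy of a fixed $C^\infty$ density with compact support in $(0,1)^p$. All sides of the boxes are at least $\eta\epsilon$. The density of the $u$-th comb therefore has derivatives of order $r=0,1,2$ bounded by $C2^{-u}\epsilon^{\gamma-r}$. Its supremum and its Hölder constant of order $\gamma$ are thus at most $C2^{-u}$, which is summable.

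All boxes lie in $\{t_1<1/2\}$, so their total mass is at most $1/2$. Put the remaining mass on a smooth bump in $(1/2,1)^p$. □

**Proof of Theorem 3.1.**

*The lower bound $cv^2$.* This step holds for all $0<v<1$ and $\epsilon\ge0$. Take the uniform design and $Y_i=m(X_i)$, where $m(x)=\omega^{-1}\sin\omega x_1$ and $\omega\in[32/v,40/v]$ is a multiple of $2\pi$. Fix the sample and $x_2,\dots,x_p$, and let $x_1$ vary in $[1/2,1]$.

The weights form an exponential family with statistic $X_{i1}$ and parameter $\vartheta=-\alpha/(x_1+\epsilon)$, and $0<\vartheta'\le4\alpha$. Put $b=\sum_iW_iX_{i1}\in[0,1]$. With moments taken under the weights,

$$b'=\vartheta'\operatorname{Var}_W(X_{\cdot1}),\qquad \tilde m_n'=\vartheta'\operatorname{Cov}_W(Y,X_{\cdot1}).$$

It follows that $(\tilde m_n')^2\le4\alpha\omega^{-2}b'$, whence $\int_{1/2}^1|\tilde m_n'|\,dx_1\le2/(v\omega)$. Integration by parts gives

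$$\Big|\int_{1/2}^1\tilde m_n\sin\omega x_1\,dx_1\Big|\le\frac4{v\omega^2}\le\frac1{8\omega}.$$

The same integral for $m$ equals $1/(4\omega)$. By the Cauchy–Schwarz inequality, $R_n\ge1/(16\omega^2)\ge cv^2$.

For the rest of (i), let $(v,\epsilon)\in\mathcal T_n$ and $v\le1/\ell$. Then $h\le\ell^{-1/2}$ and $1/n\le1/(nv^p)\le\epsilon$.

*The second lower bound.* Take $J=\lfloor\min\{c_0/h,1/(10\epsilon)\}\rfloor$ and a comb of height one, uniform on each box. Since $J\le1/v$, the density on $B_{jk}$ is at most

$$1/(c_1n\epsilon v^{p-1})\le v/c_1\le1.$$

Spread the remaining mass uniformly over $\{t_1\ge1/2\}$, so that $f\le2$. Lemma 5.3 with $\sigma\equiv1$ gives $R_n\ge c\epsilon J\ge c\min(1,\epsilon/h)$.

*The upper bound.* Given the design, the mean squared error at $x$ is at most

$$\Delta(x)=\max_iW_i(x)+\sum_iW_i(x)|X_i-x|^2\le2 .$$

By (5.3), (5.4) and Lemma 5.2,

$$\mathbb E\int_{U_1\cap\{\xi\ge a\}}\Delta\,d\mu\le C\{v^2+k(a)/n\}. \tag{5.8}$$

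This inequality holds for every design, every $\epsilon\ge0$ and every $v\le1/2$.

Put $\delta=1/(2p+4)$, define $\theta>0$ by $5p\theta^2=\delta/2$, and let $\tau=\theta\sqrt\ell$. Then $U_1\subset U_\tau\subset\{\xi\ge1/n\}$, and the complement of $U_\tau$ has mass at most $C\epsilon/h$.

On $U_\tau\setminus\mathcal B$, (5.3) bounds the integral of $\max_iW_i$ by $2n^{\delta/2}k(1/n)/n$. On the same set $\rho=h$, so Lemma 5.1(ii) bounds the second term of $\Delta$ by $(Dh)^2+1/n$. We use this last bound only outside $U_1$, on a set of mass at most $C\epsilon/v$. Together with (5.8) and Lemma 5.2, this gives

$$R_n\le C\Big\{v^2+\frac\epsilon h+\frac{h^2\epsilon}v+\frac{n^{\delta/2}\ell^p}{nv^p}\Big\}.$$

The third term is at most $\epsilon/h$, since $h^3\le v$. If $v\le n^{-\delta}$, the fourth is at most $n^{\delta/2}\ell^p\epsilon\le\epsilon/h$ for large $n$. If $v>n^{-\delta}$, then $nv^{p+2}\ge n^{1/2}$, and the fourth term is at most $v^2$ for large $n$. Since also $R_n\le2$, part (i) follows.

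*Part (ii).* If $v>1/\ell$, the maximal risk is at least $c/\ell^2$ by the first step. Otherwise (3.1) applies, and $\epsilon\ge n^{-1/p}/v$ gives

$$v^2+\frac\epsilon h\ \ge\ v^2+\frac{n^{-1/p}}{v^2\sqrt\ell}\ \ge\ 2n^{-1/(2p)}\ell^{-1/4}.$$

Equality holds for $v=n^{-1/(4p)}\ell^{-1/8}$ and $\epsilon=n^{-1/p}/v$. This pair satisfies the conditions of (i) for large $n$. □

**Proof of Proposition 3.1.** Lemma 5.4 applies with $J=\lfloor c_0/h\rfloor$. Lemma 5.3 with $\sigma\equiv1$ gives $R_n\ge c2^{-u}\epsilon^{1+\gamma}/h$ at $n=n_u$. Choose $n_u$ so large that $c2^{-u}\ge\ell^{-1/2}$. □

The following inequality is the main step towards Theorem 3.2(i).

**Proposition 5.1** *Let $s>1$. Assume (B0), that $f$ is bounded, and that (B1) or (B2) holds. Let $\nu$ have density $\min(f,\lambda)$. For large $n$ and any random variables $g_i\ge0$ with $\mathbb Eg_i^s\le1$,*

$$\mathbb E\int\sum_iW_i(x)g_i\,\nu(dx)\le C(1+\lambda\Lambda_n^{1/s}),$$

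*where $C$ does not depend on $\lambda$ or on the $g_i$.*

**Proof of Proposition 5.1.** Put $s'=s/(s-1)$ and $G=(n^{-1}\sum_ig_i^s)^{1/s}$. Then $\mathbb EG^s\le1$ and $\max_ig_i\le n^{1/s}G$. For a possibly random set $S$ of pairs $(x,i)$, define the loads

$$L_i=n\int1_S(x,i)W_i(x)\,\nu(dx).$$

The contribution of $S$ to the integral is $I(S)=n^{-1}\sum_iL_ig_i$. If all points $x$ occurring in $S$ lie in $V$, then $n^{-1}\sum_iL_i\le\nu(V)$, and Hölder's inequality gives

$$I(S)\le G\Big(\frac1n\sum_iL_i^{s'}\Big)^{1/s'}\le G\,(\max_iL_i)^{1/s}\,\nu(V)^{1/s'}. \tag{5.9}$$

Choose $0<\theta\le1$ with $5p\theta^2\le\delta(s-1)$, and let $\tau=\theta\sqrt\ell$. We divide the pairs into four sets, each excluding the preceding ones.

*The set $S_0$: $\xi(x)<D\epsilon+n^{-2}$ or $W_i(x)\le n^{-2}$.* Bounding each $g_i$ by $n^{1/s}G$, we get

$$I(S_0)\le CG(1+\lambda\epsilon n^{1/s})\le CG(1+\lambda\Lambda_n^{1/s}).$$

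For the other pairs, $D\rho(x)\le1$. Call such a pair *near* if $d(x,X_i)\le D\rho(x)$. By Lemma 5.1(ii), it is near whenever $x\notin\mathcal B$.

*The set $S_1$: near pairs with $x\notin U_\tau$.* This set is empty if $\epsilon=0$. Otherwise its pairs satisfy

$$\epsilon\le\xi(x)<\epsilon/(\theta h),\qquad d(x,X_i)\le\min\{1,C\epsilon/\xi(x)\}.$$

Hence $\xi(x)/\xi(X_i)\in[1/e,e]$ and $|x_j-X_{ij}|\le CX_{ij}\epsilon/\xi(X_i)$ for each $j$. Since $\prod_jX_{ij}\le\xi(X_i)$, a volume bound gives $L_i\le C\lambda n\epsilon^p\xi(X_i)^{1-p}$. The image of $\nu$ under $\xi$ has density at most $p\lambda$. Therefore

$$\begin{aligned}
\frac1n\sum_iL_i^{s'}&=\int\sum_i1_{S_1}W_i\,L_i^{1/(s-1)}\,d\nu\ \le\ C\lambda\int_\epsilon^{\epsilon/(\theta h)}(\lambda n\epsilon^pt^{1-p})^{1/(s-1)}dt\\
&=C\lambda^{s'}(n\epsilon^s)^{1/(s-1)}\int_1^{1/(\theta h)}t^{-(p-1)/(s-1)}dt\ \le\ C\lambda^{s'}\Lambda_n^{1/(s-1)}.
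\end{aligned}$$

The last integral is the source of the three cases in $\Lambda_n$. By (5.9), $I(S_1)\le CG\lambda\Lambda_n^{1/s}$.

*The set $S_2$: pairs with $x\in U_\tau\setminus\mathcal B$.* By (5.4), the part with $x\in U_1$ has loads at most $C$. The part with $x\notin U_1$ has loads at most $Cn^{5p\theta^2}$ and mass at most $C\epsilon/v\le Cn^{-\delta}$. By (5.9) and the choice of $\theta$, $I(S_2)\le CG$.

*The set $S_3$ of remaining pairs.* Here $x\in\mathcal B$, and if the pair is near then $\rho(x)=h$.

Suppose first that (B2) holds. Then $s>2$ by (B2)(iii) and (B0), so that $\|G\|_2\le1$. Lemma 5.2 gives

$$\mathbb EI(S_3)\le n^{1/s}\|G\|_2\|\mu(\mathcal B)\|_2\le Cn^{1/s}(nv^p)^{-1/2}\le C .$$

Suppose now that (B1) holds. Consider the cells of all meshes $2^kv\le1$, $k\ge0$, that meet $\{\xi\ge n^{-2}\}$. There are at most $C(\ell/v)^p\le n$ of them. Let $\Omega_n$ be the event that each of them with mass at least $8(s'+1)\ell/n$ is good. Chernoff's bound gives $\mathbb P(\Omega_n^c)\le n^{-s'}$, whence $\mathbb E[1_{\Omega_n^c}I(S_3)]\le n^{1/s-1}$.

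On $\Omega_n$, fix $i$ and let $(x,i)\in S_3$. If the pair is near, then $d(x,X_i)\le Dh$. So $x$ lies in one of at most $C\ell^{p/2}$ cells that are not good.

If the pair is not near, put $a=\min\{d(x,X_i),1\}$ and choose $k\ge0$ with $2^kv\le a/(8p)<2^{k+1}v$. Since $W_i(x)>n^{-2}$, Lemma 5.1(ii) shows that the cell of mesh $2^kv$ containing $x$ holds no observation. When $a<1$, we have $d(x,X_i)<D2^kv$, so at most $C$ such cells occur for each of $O(\ell)$ values of $k$. When $a=1$, the mesh is fixed and exceeds $1/D$, so at most $C\ell^p$ cells occur.

Each of the cells just counted has mass at most $C\ell/n$ on $\Omega_n$. Thus $L_i\le C\ell^{p+1}$. By (5.9), Hölder's inequality, Lemma 5.2 and (B0),

$$\mathbb E[1_{\Omega_n}I(S_3)]\le C\ell^{(p+1)/s}\{\mathbb E\mu(\mathcal B)\}^{1/s'}\to0.$$

Adding the four contributions proves the proposition. □

**Proof of Theorem 3.2.**

*Part (i).* Every $f\in\mathcal H_\gamma$ satisfies

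$$f(x)\le2f(x+\epsilon)+\min\{f(x),C\epsilon^\gamma\}.$$

This is clear for $\gamma\le1$. For $\gamma>1$ it follows from $f(x)-2f(x+\epsilon)+f(x+2\epsilon)\le C\epsilon^\gamma$ and $f\ge0$.

To the second term, apply Proposition 5.1 with $\lambda=C\epsilon^\gamma$. In the first, substitute $y=x+\epsilon$, and apply the proposition with zero perturbation and $\lambda=\sup f$. Since $\epsilon^{\gamma s}\Lambda_n$ is bounded, we obtain

$$\mathbb E\int\sum_iW_i(x)g_i\,\mu(dx)\le C\max_i\|g_i\|_s. \tag{5.10}$$

Fix $\beta>0$. Put $e_i=Y_i-m(X_i)$ and

$$\bar e_i=e_i1\{|e_i|\le b\}-\mathbb E(e_i1\{|e_i|\le b\}\,|\,\mathcal G_{i-1}).$$

Since $\mathbb E(e_i|\mathcal G_{i-1})=0$, we can choose $b$ so that $\|e_i-\bar e_i\|_{2s}\le\beta$ for all $i$. Choose also a Lipschitz function $\bar m$ with $\|m-\bar m\|_{L^{2s}(\mu)}\le\beta$. Jensen's inequality and (5.10), applied to $g_i=(Y_i-\bar m(X_i)-\bar e_i)^2$, give

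$$R_n\le C\beta^2+C\,\mathbb E\int(T_1^2+T_2^2)\,d\mu,$$

where $C$ does not depend on $\beta$, and

$$T_1(x)=\sum_iW_i(x)\{\bar m(X_i)-\bar m(x)\},\qquad T_2(x)=\sum_iW_i(x)\bar e_i .$$

Both $T_1$ and $T_2$ are bounded by constants. By (B0) and Lemma 5.2, the complement of $V=(U_1\cap\{\xi\ge1/n\})\setminus\mathcal B$ has expected mass tending to zero. By (5.4), $\int_VT_1^2\,d\mu=O(v^2)$.

The variables $K(x,X_i)\bar e_i$ are martingale differences and $K\le1$, so

$$\mathbb E\Big|\sum_iK(x,X_i)\bar e_i\Big|\le2b\,\{n\mathbb EK(x,X_1)\}^{1/2}.$$

Use (5.5), and sum over the cells that meet $U_1\cap\{\xi\ge1/n\}$. With (5.6), (5.7) and the Cauchy–Schwarz inequality, we get

$$\mathbb E\int_V|T_2|\,d\mu\le\frac{Cb}{\sqrt n}\sum_\Gamma\Big\{\mathbb E\sup_{x\in\Gamma\cap U_1}K(x,X_1)\Big\}^{1/2}\le Cb\Big(\frac{k(1/n)}n\Big)^{1/2}\to0 .$$

Thus $\limsup R_n\le C\beta^2$, and $\beta$ is arbitrary.

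*Part (ii).* Work along a subsequence on which $\epsilon^{\gamma s}\Lambda_n\to\infty$. Take $J=1$ if $s<p$, and $J=\lfloor c_0/h\rfloor$ otherwise. Put $T=\sum_{j\le J}j^{-(p-1)/(s-1)}$. In all three cases, (B0) gives

$$n\epsilon^sT^{s-1}\asymp\Lambda_n,\qquad T^{s-1}\le CJ^{s-p}\ell^{p-1},\qquad\epsilon J\le n^{-\delta}.$$

Hence

$$\epsilon^{\gamma s}\Lambda_n\le C\,(n\epsilon^{1+\gamma}J^{1-p})\,(\epsilon^{1+\gamma}J)^{s-1}\ell^{p-1},$$

which forces $n\epsilon^{1+\gamma}J^{1-p}\to\infty$. Apply Lemma 5.4, taking $n_u$ so large that also $\lambda_u^sn\epsilon^sT^{s-1}\ge4^u$ at $n=n_u$.

Let $Y_i=\sigma(X_i)\zeta_i$ as in Lemma 5.3. On the box $B_{jk}$ of the $u$-th comb, set

$$\sigma^2=y_j=(2^{-u}n_u/T)^{1/s}\,j^{-(p-1)/(s-1)},$$

and set $\sigma=1$ elsewhere. The boxes $B_{jk}$ of the $u$-th comb contribute $n_u^{-1}\sum_jj^{p-1}y_j^s=2^{-u}$ to $\mathbb E\sigma^{2s}(X_1)$. So $\mathbb E|Y_1|^{2s}<\infty$ and $m\equiv0$. At $n=n_u$, Lemma 5.3 gives

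$$R_n\ge c\lambda_u\epsilon\,(2^{-u}n)^{1/s}T^{1-1/s}\ge c\,2^{u/s}\to\infty.\qquad\square$$

**Proof of Corollary 3.1.** Let $s=q/2$. Under (2.1), $\epsilon^{\gamma s}\Lambda_n$ is of order $n^{\kappa/(p+4)}$ times a power of $\ell$, where

$$\kappa=\max\{p+4-2(1+\gamma)s,\ \ 4-(1+2\gamma)s\}.$$

We have $\kappa\le0$ exactly when $q\ge q^*$. The power of $\ell$ is zero for $s<p$, positive for $s=p$ and negative for $s>p$, which settles the case of equality. Finally, (B2)(iii) reads $q\ge p+4$, and this follows from $q\ge q^*$ when $\gamma=0$. □

**Proof of Proposition 4.1.** By scale invariance, $\check m_n(x)$ is the unperturbed estimator for the design $X_i'=(X_i+\epsilon)/2\in(\epsilon/2,1]^p$, evaluated at $x'=(x+\epsilon)/2$. The new regression function has Lipschitz constant 2. The first bound is therefore (5.8) with zero perturbation and $a=\epsilon/2$.

For $x=0$ we have $d(x',X_i')=\log(1+|X_i|/\epsilon)$. The ball $\Gamma=\{t:d(x',t)\le v\}$ thus has mass at least $c(v\epsilon)^p$ under the new design. Outside an event of probability at most $C/(n(v\epsilon)^p)$, it contains at least half of its expected number of observations. The proof of (5.3) then applies to this $\Gamma$ and gives

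$$W_i\le\frac{C}{n(v\epsilon)^p}\,(1+|X_i|/\epsilon)^{-1/(4v)}.$$

The conditional mean squared error is at most $\max_iW_i+\sum_iW_i|X_i|^2\le2$. The second bound now follows from $f\le M$ and the beta integral estimate

$$\int_{(0,\infty)^p}|t|^2(1+|t|/\epsilon)^{-1/(4v)}dt\le C(v\epsilon)^{p+2},$$

valid for small $v$. □
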